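\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{proposition}[thm]{Proposition}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\E}{\mathbb E}
\newcommand{\ee}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A Global Solvability Threshold of Optimal Worst-Case Order for Mixed
$H_2/H_\infty$ Closed-Loop Games of Infinite-Dimensional Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves a global existence theorem for the finite-horizon mixed
$H_2/H_\infty$ feedback Nash game of a stochastic evolution equation. The
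generator is an arbitrary $C_0$ generator, the other coefficients are bounded
and deterministic and need not commute, and a scalar Brownian noise multiplies
the state, control, and disturbance. For such coefficients the coupled Riccati
equations were known to be solvable only near the terminal time. Let
$\gamma_\infty$ be the optimal state-feedback attenuation level, so that
$\gamma>\gamma_\infty$ is necessary for an equilibrium with gain below
$\gamma$. We show that exactly one such equilibrium in bounded linear
feedbacks exists on the whole horizon whenever
$\gamma>12(\ell/\log\ell)\gamma_\infty$. Here $\ell\ge2$ is an integer with
$2^\ell\ge\kappa$, and $\kappa$ is an explicit quantity, polynomially bounded
in the horizon and in the norms of the normalized data and of the nominal LQ
Riccati solution. No dimension enters the condition. Under an additional
observability inequality, the horizon can be removed from $\kappa$. The order
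$\ell/\log\ell$ in the general criterion is optimal: for every large $\ell$ we
construct a time-varying deterministic system with $\kappa\le2^\ell$ that has
no such equilibrium at a level $\gamma\ge c(\ell/\log\ell)\gamma_\infty$, where
$c>0$ is absolute.
\end{abstract}

\begin{IEEEkeywords}
Infinite-dimensional systems, Stochastic $H_2/H_\infty$ control, Closed-loop
Nash equilibrium, Coupled operator Riccati equations, Global solvability,
Triangular truncation
\end{IEEEkeywords}

\section{Introduction}

In mixed $H_2/H_\infty$ control, a feedback has to keep the induced $L^2$ gain
from the disturbance to the output below a level $\gamma$ and also perform well
for a quadratic cost. The Nash formulation treats the controller and the
disturbance as two players with different payoffs. An equilibrium with the
required gain can exist only if $\gamma$ exceeds the infimum $\gamma_\infty$ of
the gains of all state feedbacks. The question studied here is how much larger
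than $\gamma_\infty$ the level has to be.

Limebeer, Anderson, and Hendel \cite{LAH} introduced the game and characterized
its equilibria by two cross-coupled Riccati equations. Chen and Zhang
\cite{CZ} treated state-dependent noise, and Zhang, Zhang, and Chen \cite{ZZC}
treated $(x,u,v)$-dependent noise. Recent versions cover partial observation
\cite{XYM} and discrete-time systems on Hilbert spaces \cite{LHZD}. These
results reduce the game to the solvability of the coupled equations. For matrix
Nash--Riccati systems, sufficient conditions for solvability have been obtained
from norm estimates \cite{PC}, from a sufficient degree of stability
\cite{PMC}, from comparison theorems \cite{FJA}, and from monotonicity
\cite{Red}.

The closest work is that of Shen, Zhang, Meng, and Tang \cite{SZMT}, whose
model we adopt. Building on the stochastic LQ theory of L\"u \cite{Lu}, they
prove a bounded real lemma and a Nash verification theorem for mild Riccati
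solutions. They solve the coupled equations on a short terminal interval, with
uniqueness in a small ball, and on every horizon for one diagonal heat
equation at one level. For general coefficients, solvability on a prescribed
horizon is a hypothesis in \cite{SZMT}, and continuation criteria are left for
future work.

Under the standing assumptions of \cite{SZMT}, this paper obtains the
following results.
\begin{itemize}
\item \textbf{Global existence and uniqueness:}
Let $\kappa=\kappa_\gamma(T)$ be the size parameter in \eqref{eq:kappa}, and
let $\ell\ge2$ be an integer with $2^\ell\ge\kappa$. If
\[
\gamma>\min\Big\{2\ell+6,\ \frac{12\,\ell}{\log\ell}\Big\}\,\gamma_\infty ,
\]
then the coupled equations have exactly one strongly regular solution on
$[0,T]$, and the game has exactly one linear feedback equilibrium with gain
below $\gamma$ (Theorem~\ref{thm:main}). Its $H_2$ cost is at most four times
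the disturbance-free LQ optimum. The condition involves only the data and the
standard LQ and $H_\infty$ problems.
\item \textbf{A horizon-independent factor:}
If the output weight dominates a positive multiple of the nominal LQ Riccati
solution, then a fixed time constant can replace $T$ in $\kappa$
(Theorem~\ref{thm:main}, case (H2)).
\item \textbf{Optimality of the order:}
In the general criterion, $\ell/\log\ell$ cannot be replaced by a function of
smaller order, even for finite-dimensional time-varying systems without noise
(Theorem~\ref{thm:sharp}). In particular, no fixed multiple of $\gamma_\infty$
is sufficient for all systems.
\end{itemize}

The existence proof studies the operator that maps a deviation of the
controller to the reaction of the equilibrium disturbance feedback. The Nash
identities force its past-to-future blocks to be contractions. The classical
dyadic argument for triangular truncation \cite{KP} then bounds its norm by a
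logarithm, and a small-gain argument \cite{Zames} bounds the Riccati pair. A
localized estimate of the blocks saves the further factor $\log\ell$.

Section~\ref{sec:prelim} describes the system, and Section~\ref{sec:game} the
game and the known results that we use. Section~\ref{sec:apriori} derives the
a priori estimates. Section~\ref{sec:global} proves global solvability,
Section~\ref{sec:sharp} constructs the examples, and Section~\ref{sec:end}
concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Functional Setting and Notation}

The spaces $H,U,V,Z_1,Z_2$ are real separable Hilbert spaces, and $W$ is a
scalar Brownian motion with augmented natural filtration
$\mathbb F=\{\mathcal F_t\}$. We fix $T>0$ and use the following conventions.
\begin{itemize}
\item $L^\infty(t,T;\mathcal L(X;Y))$ consists of the essentially bounded,
strongly operator measurable functions. Its norm is $\|\cdot\|_\infty$.
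\item $C_{\mathcal S}[t,T]$ consists of the bounded, strongly continuous
functions on $[t,T]$ whose values are self-adjoint operators on $H$. It is
complete in the uniform operator norm.
\item For predictable processes,
$\langle a,b\rangle=\E\int_0^T\langle a(s),b(s)\rangle ds$ and
$\|a\|^2=\langle a,a\rangle$. A process defined on $[t,T]$ is extended by zero.
\item $\one_J$ is multiplication by the indicator of an interval $J$, and
$|J|$ is the length of $J$. The logarithm $\log$ is natural.
\end{itemize}

\subsection{Standing Assumptions and System Model}

The next assumption is in force throughout.

\begin{assum}\label{ass}
The operator $A$ generates a $C_0$-semigroup $S(\cdot)$ on $H$. For $i=1,2$,
the coefficients $A_i,B_i,C_i$ are deterministic $L^\infty$ functions on
$[0,T]$ with values in $\mathcal L(H)$, $\mathcal L(U;H)$, $\mathcal L(V;H)$.
The weights $M,N$ are deterministic $L^\infty$ functions with values in
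$\mathcal L(H;Z_1)$, $\mathcal L(U;Z_2)$, and $N^*N=I$ a.e.
\end{assum}

For $\xi\in L^2(\Omega,\mathcal F_t;H)$ and square-integrable predictable
inputs $u,v$, the system is
\begin{equation}\label{eq:sys}
\left\{
\begin{aligned}
dX&=[(A+A_1)X+B_1u+C_1v]\,ds+[A_2X+B_2u+C_2v]\,dW,\\
z&=(MX,Nu),\qquad X(t)=\xi .
\end{aligned}\right.
\end{equation}
It has a unique mild solution in $C([t,T];L^2(\Omega;H))$, which depends
linearly and boundedly on $(\xi,u,v)$ \cite[Theorem~4]{SZMT}. The same holds
after bounded feedbacks have been inserted.

\section{The Mixed $H_2/H_\infty$ Closed-Loop Game}\label{sec:game}

\subsection{Performance Indices and Equilibria}

Admissible feedbacks are $K\in L^\infty(0,T;\mathcal L(H;U))$ and
$L\in L^\infty(0,T;\mathcal L(H;V))$. Let $\mathcal L_K$ be the map
$v\mapsto z$ for $u=KX$ and zero initial state. Put
\[
\gamma_\infty=\inf_K\|\mathcal L_K\|,\qquad
J_1=\gamma^2\|v\|^2-\|z\|^2,\qquad J_2=\|z\|^2 .
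\]

\begin{defn}
The pair $(K,L)$ is a \emph{closed-loop Nash equilibrium} if, for every initial
pair $(t,\xi)$, its outcome minimizes $J_1$ over all $v$ when $u=KX$, and
minimizes $J_2$ over all $u$ when $v=LX$. The equilibrium is \emph{attenuating}
if $\|\mathcal L_K\|<\gamma$.
\end{defn}

\subsection{Coupled Operator Riccati Equations}

Write $\widehat A_i=A_i+B_iK+C_iL$ and
\begin{align*}
\mathfrak R_1&=P_1\widehat A_1+\widehat A_1^*P_1+\widehat A_2^*P_1\widehat A_2
-M^*M-K^*K+\gamma^2L^*L,&
\Lambda_V&=\gamma^2I+C_2^*P_1C_2,\\
\mathfrak R_2&=P_2\widehat A_1+\widehat A_1^*P_2+\widehat A_2^*P_2\widehat A_2
+M^*M+K^*K,&
\Lambda_U&=I+B_2^*P_2B_2 .
\end{align*}
The coupled Riccati equations are
\begin{gather}
P_i(s)x=\int_s^TS(r-s)^*\mathfrak R_i(r)S(r-s)x\,dr,\qquad x\in H,\ i=1,2,
\label{eq:ric}\\
\mathbb B(P_1,P_2)\begin{pmatrix}K\\L\end{pmatrix}
=-\begin{pmatrix}B_1^*P_2+B_2^*P_2A_2\\C_1^*P_1+C_2^*P_1A_2\end{pmatrix},
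\qquad
\mathbb B(P_1,P_2)=\begin{pmatrix}\Lambda_U&B_2^*P_2C_2\\
C_2^*P_1B_2&\Lambda_V\end{pmatrix}.\label{eq:block}
\end{gather}
A \emph{strongly regular solution} on $[t_0,T]$ consists of
$P_1,P_2\in C_{\mathcal S}[t_0,T]$ and $L^\infty$ feedbacks $K,L$ that satisfy
\eqref{eq:ric}--\eqref{eq:block} there, with $\Lambda_U$ and $\Lambda_V$
uniformly positive a.e. Completing the squares with \eqref{eq:block} shows that
this is the notion in \cite[Assumption~16]{SZMT}. We use two known results.

\begin{thm}\textit{(Verification \cite[Theorem~18 and its proof]{SZMT})}
\label{thm:ver}
The feedbacks of a strongly regular solution on $[t_0,T]$ form an attenuating
equilibrium on that interval. For every initial pair $(t,\xi)$ with $t\ge t_0$,
\begin{align}
J_1&=\E\langle P_1(t)\xi,\xi\rangle+\|\Lambda_V^{1/2}(v-LX)\|^2
&&\text{if }u=KX,\label{eq:id1}\\
J_2&=\E\langle P_2(t)\xi,\xi\rangle+\|\Lambda_U^{1/2}(u-KX)\|^2
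&&\text{if }v=LX.\label{eq:id2}
\end{align}
\end{thm}

\begin{thm}\textit{(Best responses \cite{SZMT,Lu})}\label{thm:br}
\begin{enumerate}
\item[(a)] If $\|\mathcal L_K\|<\gamma$, there are
$P_1\in C_{\mathcal S}[0,T]$ and an admissible $L$ that satisfy \eqref{eq:ric}
for $i=1$ and the second row of \eqref{eq:block}, with $\Lambda_V$ uniformly
positive. For every $(t,\xi)$, the outcome of $v=LX$ is the unique minimizer of
$J_1$ under $u=KX$, and the minimum is $\E\langle P_1(t)\xi,\xi\rangle$.
\item[(b)] For every admissible $L$, there are $P_2\in C_{\mathcal S}[0,T]$ and
an admissible $K$ that satisfy \eqref{eq:ric} for $i=2$ and the first row of
\eqref{eq:block}, with $P_2\ge0$. For every $(t,\xi)$, the outcome of $u=KX$ is
the unique minimizer of $J_2$ under $v=LX$, and the minimum is
$\E\langle P_2(t)\xi,\xi\rangle$.
\end{enumerate}
\end{thm}

Part (a) is the bounded real lemma \cite[Theorem~15]{SZMT} for the coefficients
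$A_i+B_iK$ and the output operator $(M,NK)$. Part (b) is the uniformly convex
LQ problem of \cite{Lu}; see also \cite[Theorems~9.1--9.3]{LZ}. We denote by
$P_0$ the operator in (b) for $L=0$. Thus $\langle P_0(t)x,x\rangle$ is the
optimal LQ cost from $(t,x)$ when there is no disturbance.

As in finite dimensions \cite{LAH}, the verification theorem has a converse.

\begin{proposition}\textit{(Necessity of the coupled equations)}\label{prop:nec}
Every attenuating equilibrium $(K,L)$ is the feedback pair of a strongly
regular solution on $[0,T]$.
\end{proposition}
\begin{pf}
Apply Theorem~\ref{thm:br}(a) to $K$ to get $(P_1,L')$, and (b) to $L$ to get
$(P_2,K')$. It suffices to show that $K'=K$ and $L'=L$ a.e. Let $X^{t,x}$ be
the equilibrium state from $(t,x)$. The minimizers are unique, so
$(K-K')X^{t,x}=0$ and $(L-L')X^{t,x}=0$ as processes. Hence, for a.e.\ $s$,
these identities hold almost surely at time $s$ for all rational $t<s$ and all
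$x$ in a countable dense set. The mild equation gives
$\E\|X^{t,x}(s)-S(s-t)x\|^2\le C(s-t)\|x\|^2$. Letting $t\uparrow s$ proves the
claim.
\end{pf}

\subsection{The Size Parameter}

Define
\[
\beta_\gamma=\max_{i=1,2}\Big\{1,\ \sup_{0\le s\le1}\|S(s)\|,\ \|P_0\|_\infty,\
\|A_i\|_\infty,\ \|B_i\|_\infty,\ \gamma^{-1}\|C_i\|_\infty\Big\}
\]
and, for $\theta\ge0$,
\begin{equation}\label{eq:kappa}
\kappa_\gamma(\theta)=
\begin{cases}
\displaystyle\frac4{\gamma^2}\sup_{|J|\le\theta}\int_J\|C_1^*P_0C_1\|\,ds
&\text{if }C_2=0,\\[3mm]
2^{13}\beta_\gamma^{10}\,\theta&\text{otherwise}.
\end{cases}
\end{equation}
The supremum is over intervals $J\subset[0,T]$. The first expression never
exceeds the second, and both are nonincreasing in $\gamma$.

\section{A Priori Estimates for the Reaction Operator}\label{sec:apriori}

Replacing $(v,C_i,L)$ by $(\gamma v,C_i/\gamma,\gamma L)$ reduces the level to
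$1$. It divides $\gamma_\infty$ by $\gamma$ and preserves $P_0,P_1,P_2$ and the
values of $\beta$ and $\kappa$. In this section, therefore, $\gamma=1$ and
$\beta=\beta_1$. We fix a number $g$ and a feedback $K_\circ$ with
\begin{equation}\label{eq:g}
\|\mathcal L_{K_\circ}\|<g\le\tfrac1{10}.
\end{equation}

\subsection{The Feedback Block}

\begin{lem}\textit{(Coercivity of the block)}\label{lem:block}
We have $C_2^*P_0C_2\le g^2I$ a.e. Moreover, if self-adjoint operators satisfy
$0\le-P_1\le P_2$ and $C_2^*P_2C_2\le\theta I$ with $\theta\ge0$, then
\[
\langle\mathbb B(P_1,P_2)\zeta,\zeta\rangle\ge(1-\theta)\|\zeta\|^2,
\qquad\zeta\in U\times V .
\]
\end{lem}
\begin{pf}
Let $P_\circ$ be the operator of Theorem~\ref{thm:br}(a) for $K_\circ$ at level
$g$. Testing the minimum with $v=0$ gives $P_\circ\le-P_0$. The first claim
follows from $g^2I+C_2^*P_\circ C_2\ge0$.

For $\zeta=(u,v)$ put $a=B_2u$, $c=C_2v$, and $Q=P_1+P_2$. Then
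\[
\langle\mathbb B\zeta,\zeta\rangle=\|\zeta\|^2
+\big[\langle P_2a,a\rangle+\langle Qa,c\rangle+\langle Qc,c\rangle\big]
-\langle P_2c,c\rangle .
\]
The bracket is nonnegative because $0\le Q\le P_2$.
\end{pf}

\subsection{Consequences of the Nash Identities}

For the rest of this section, fix a strongly regular solution on $[t_0,T]$. All
intervals lie in $[t_0,T]$, and $\mathcal L_K$ acts on processes supported
there, so $\|\mathcal L_K\|\le1$. Let $z^{t,\xi}$ and $v^{t,\xi}$ be the
equilibrium output and disturbance from $(t,\xi)$. By
\eqref{eq:id1}--\eqref{eq:id2},
\[
\|z^{t,\xi}\|^2=\E\langle P_2(t)\xi,\xi\rangle,\qquad
\|v^{t,\xi}\|^2=\E\langle(P_1+P_2)(t)\xi,\xi\rangle .
\]
Taking $v=0$ in \eqref{eq:id1} gives $P_1\le0$. Consequently,
\begin{equation}\label{eq:order}
0\le-P_1\le P_2,\qquad\|v^{t,\xi}\|\le\|z^{t,\xi}\| .
\end{equation}

Given a square-integrable predictable $U$-valued process $\eta$, solve
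\eqref{eq:sys} with
\begin{equation}\label{eq:dev}
X(t_0)=0,\qquad u=KX+\Lambda_U^{-1/2}\eta,\qquad v=LX,
\end{equation}
and set $\mathcal Z\eta=z$ and $\mathcal R\eta=v$. We call $\mathcal R$ the
\emph{reaction operator}. Both operators are bounded and causal. Every
trajectory from $(t,\xi)$ with $v=LX$ has the form
\begin{equation}\label{eq:param}
z=z^{t,\xi}+\mathcal Z\eta,\qquad v=v^{t,\xi}+\mathcal R\eta,
\qquad\eta=\Lambda_U^{1/2}(u-KX).
\end{equation}
For all $\eta$ and $w$ supported in $[t,T]$,
\begin{equation}\label{eq:orth}
\|\mathcal Z\eta\|=\|\eta\|,\qquad
\langle z^{t,\xi},\mathcal Z\eta\rangle=0,\qquad
\langle v^{t,\xi},w\rangle=\langle z^{t,\xi},\mathcal L_Kw\rangle .
\end{equation}
The first two relations restate \eqref{eq:id2}. The third holds because
$\|v^{t,\xi}+w\|^2-\|z^{t,\xi}+\mathcal L_Kw\|^2$ is minimal at $w=0$.

For $J=[a,b]$ put $\rho(J)=\|\one_J\mathcal R\one_J\|$, and let
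$\rho=\rho([t_0,T])=\|\mathcal R\|$. The number $\rho(J)$ depends only on the
restriction of the solution to $J$. Let $h(J)$ be the least constant such that
\[
\|\one_Jv^{a,\xi}\|\le h(J)\|z^{a,\xi}\|\qquad
\text{for all }\xi\in L^2(\Omega,\mathcal F_a;H).
\]
By \eqref{eq:order}, $h(J)\le1$.

If $\eta$ is supported in $[t_0,a]$, then after time $a$ the trajectory
\eqref{eq:dev} is the equilibrium trajectory from $(a,X(a))$. Hence
\begin{equation}\label{eq:hankel}
\E\langle P_2(a)X(a),X(a)\rangle=\|\one_{[a,T]}\mathcal Z\eta\|^2\le\|\eta\|^2,
\qquad
\|\one_J\mathcal R\eta\|\le h(J)\|\one_{[a,T]}\mathcal Z\eta\| .
\end{equation}
If $J$ is the union of an interval $J'$ and an adjacent later interval $J''$,
then $\one_J\mathcal R\one_J$ is a lower triangular $2\times2$ block operator.
By \eqref{eq:hankel},
\begin{equation}\label{eq:merge}
\rho(J)\le\max\{\rho(J'),\rho(J'')\}+h(J'').
\end{equation}

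\subsection{Small-Gain Estimates}

\begin{lem}\textit{(Bound for the equilibrium cost)}\label{lem:cost}
If $g(1+\rho)\le\frac12$, then $P_2\le4P_0$ on $[t_0,T]$.
\end{lem}
\begin{pf}
Fix $(t,x)$, and let $(X^0,u^0,z^0)$ be the optimal trajectory without
disturbance. Solve \eqref{eq:sys} from $(t,x)$ with $u=u^0+K_\circ(X-X^0)$ and
$v=LX$. By linearity, $z=z^0+\mathcal L_{K_\circ}v$. By \eqref{eq:param} and
\eqref{eq:orth}, $\|z\|^2=\|z^{t,x}\|^2+\|\eta\|^2$. With \eqref{eq:order} this
gives
\[
\|v\|\le\|z^{t,x}\|+\rho\|\eta\|\le(1+\rho)\|z\| .
\]
Thus $\|z\|\le\|z^0\|+\frac12\|z\|$, and $\|z^{t,x}\|\le\|z\|\le2\|z^0\|$.
\end{pf}

The next lemma improves $h(J)\le1$. Its right-hand side contains the local
norm $\rho(J)$ in place of $\rho$, which allows an induction over time scales.

\begin{lem}\textit{(Localized block estimate)}\label{lem:local}
If $g\le\frac1{16}$ and $g(1+\rho)^2\le1$, then every interval $J$ satisfies
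\[
h(J)\le\tfrac43\,g\,\big(4+\rho(J)\big).
\]
\end{lem}
\begin{pf}
The hypotheses give $g(1+\rho)\le\sqrt g\le\frac14$. Put
$\bar h=\frac43g(1+\rho)$, so that
\[
\bar h\le\tfrac13,\qquad(1+\rho)\bar h\le\tfrac43 .
\]

\smallskip\noindent\textbf{Step 1: a uniform bound.}
Let $J=[a,b]$, and let $w$ be supported in $J$ with $\|w\|=1$. Let $X^w$ be the
state from $(a,0)$ with control $KX^w$ and disturbance $w$. Let $\widetilde X$
be the state from $(a,0)$ with control $K_\circ\widetilde X$ and disturbance
$w+L(\widetilde X-X^w)$, and let $\widetilde z$ be its output. The difference
of these two trajectories starts at zero and uses the disturbance feedback $L$.
By \eqref{eq:param}, there is an $\eta$ supported in $[a,T]$ with
\begin{equation}\label{eq:two}
\widetilde z=\mathcal L_Kw+\mathcal Z\eta
=\mathcal L_{K_\circ}(w+\mathcal R\eta).
\end{equation}
The first equality gives $\|\eta\|\le1+\|\widetilde z\|$. The second then gives
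$\|\widetilde z\|\le g(1+\rho)+g\rho\|\widetilde z\|$. Therefore
$\|\widetilde z\|\le\bar h$ and $\|\eta\|\le\frac43$. By \eqref{eq:orth},
$\langle v^{a,\xi},w\rangle=\langle z^{a,\xi},\widetilde z\rangle$ for every
$\xi$. It follows that, for every interval $J$,
\begin{equation}\label{eq:hbar}
h(J)\le\sup_w\|\widetilde z\|\le\bar h .
\end{equation}

\smallskip\noindent\textbf{Step 2: the part of $\eta$ after $J$.}
Put $\xi=X^w(b)$ and $\eta'=\one_{[b,T]}\eta$. Since $w$ vanishes after $b$,
\[
\one_{[b,T]}\mathcal L_Kw=z^{b,\xi}-\mathcal L_Kv^{b,\xi}.
\]
Applying \eqref{eq:hbar} to $[b,T]$, we get
$\|v^{b,\xi}\|\le\bar h\|z^{b,\xi}\|\le\bar h(1+\|v^{b,\xi}\|)$, so
$\|v^{b,\xi}\|\le\frac32\bar h$. By \eqref{eq:orth} and \eqref{eq:two},
\[
\|\eta'\|^2=\langle\mathcal Z\eta,\mathcal Z\eta'\rangle
=\langle\widetilde z-\mathcal L_Kw,\mathcal Z\eta'\rangle
=\langle\widetilde z+\mathcal L_Kv^{b,\xi},\mathcal Z\eta'\rangle
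\le\tfrac52\bar h\|\eta'\| .
\]

\smallskip\noindent\textbf{Step 3: localization.}
Write $\mathcal R\eta=\one_J\mathcal R\one_J\eta
+\one_{[b,T]}\mathcal R\one_J\eta+\mathcal R\eta'$. The middle term is bounded
by \eqref{eq:hankel} and \eqref{eq:hbar}, and the last by Step~2. This gives
\[
\|\mathcal R\eta\|\le\tfrac43\rho(J)+\tfrac43\bar h+\tfrac52\rho\bar h
\le\tfrac43\rho(J)+\tfrac{10}3 .
\]
Now \eqref{eq:two} yields
$\|\widetilde z\|\le g(\frac{13}3+\frac43\rho(J))$, and \eqref{eq:hbar}
completes the proof.
\end{pf}

\subsection{Short Intervals and Dyadic Summation}

\begin{lem}\textit{(Short intervals)}\label{lem:short}
\begin{enumerate}
\item[(a)] If $\|L\|\le\lambda$ a.e.\ on $J$ and
$24\beta^4(1+\lambda^2)|J|\le1$, then $\rho(J)\le1$.
\item[(b)] Suppose $P_2\le4P_0$ on $[t_0,T]$ and $\kappa_1(|J|)\le2^k$ for an
integer $k\ge0$. Then $J$ can be divided into $2^k$ consecutive intervals $J'$
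with $\rho(J')\le1$.
\end{enumerate}
\end{lem}
\begin{pf}
(a) Let $\eta$ be supported in $J$, and consider \eqref{eq:dev}. Since
$|J|\le1$, the mild equation, the Cauchy--Schwarz inequality, and the It\^o
isometry give, for $s\in J$,
\[
\E\|X(s)\|^2\le12\beta^4\big(\|\one_JX\|^2+\|\one_Jv\|^2+\|u\|^2\big).
\]
Put $y=(1+\lambda^2)\|\one_JX\|^2$. Integration over $J$ gives
$y\le\frac12(y+\|u\|^2)$. Hence
$\|\one_Jv\|^2\le y\le\|u\|^2\le\|z\|^2=\|\eta\|^2$.

(b) Suppose first that $C_2=0$. Then $L=-C_1^*P_1$, and \eqref{eq:order} gives
\[
\|Lx\|^2\le\|C_1^*P_1C_1\|\,\langle-P_1x,x\rangle
\le4\|C_1^*P_0C_1\|\,\langle P_2x,x\rangle .
\]
By causality and \eqref{eq:hankel}, the state in \eqref{eq:dev} satisfies
$\E\langle P_2(s)X(s),X(s)\rangle\le\|\eta\|^2$ for all $s$ and $\eta$. Thus
$\rho(J')^2\le4\int_{J'}\|C_1^*P_0C_1\|ds$. Divide $J$ into $2^k$ intervals on
which this integral has the same value.

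In the general case, Lemma~\ref{lem:block} with $\theta=4g^2\le\frac14$ gives
$\|\mathbb B^{-1}\|\le\frac43$. Each entry on the right of \eqref{eq:block} has
norm at most $8\beta^3$, so $\|L\|\le\frac43\cdot8\sqrt2\,\beta^3\le16\beta^3$.
Since $24\beta^4(1+256\beta^6)\le2^{13}\beta^{10}$, part (a) applies to $2^k$
subintervals of equal length.
\end{pf}

For an integer $\ell\ge2$, consider the following two conditions.
\begin{itemize}
\item[(H1)] $\kappa_\gamma(T)\le2^\ell$.
\item[(H2)] For some $\mu>0$, $M^*M\ge\mu P_0$ a.e.\ and
$\kappa_\gamma(8/\mu)\le2^{\ell-2}$.
\end{itemize}

\begin{proposition}\textit{(Dyadic summation)}\label{prop:dyadic}
Assume (H1) or (H2), and $P_2\le4P_0$ on $[t_0,T]$. Then $\rho\le\ell+1$. If
also $g\le\frac1{16}$ and $g(1+\rho)^2\le1$, then
$4+\rho\le5\,\ee^{4g\ell/3}$.
\end{proposition}
\begin{pf}
Let $\varphi\ge0$ be nondecreasing with $h(J)\le\varphi(\rho(J))$ for all $J$.
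Define $r_0=1$ and $r_{k+1}=r_k+\varphi(r_k)$. We claim that $\rho\le r_\ell$.
The first assertion follows by taking $\varphi=1$. For the second,
Lemma~\ref{lem:local} allows $\varphi(r)=\frac43g(4+r)$, and then
$4+r_\ell=5(1+\frac43g)^\ell$.

Start from the partition in Lemma~\ref{lem:short}(b), and merge adjacent pairs
$k$ times. By \eqref{eq:merge},
\begin{equation}\label{eq:rk}
\kappa_1(|J|)\le2^k\quad\Longrightarrow\quad\rho(J)\le r_k .
\end{equation}
This proves the claim under (H1).

Under (H2), divide $[t_0,T]$ into consecutive intervals $J^1,J^2,\dots$ of
length $8/\mu$, the last possibly shorter. By \eqref{eq:rk},
$\rho(J^i)\le r_{\ell-2}$. Let $\eta$ be supported in $J^i$, and put
$y(s)=\|\one_{[s,T]}\mathcal Z\eta\|^2$. For a.e.\ $s$ after $J^i$,
\eqref{eq:hankel} gives
\[
y'(s)=-\E\|z(s)\|^2\le-\mu\,\E\langle P_0(s)X(s),X(s)\rangle
\le-\tfrac\mu4\,y(s).
\]
Using \eqref{eq:hankel} again, we obtain
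$\|\one_{J^{i+j}}\mathcal R\one_{J^i}\|\le\ee^{-(j-1)}\varphi(r_{\ell-2})$ for
$j\ge1$. The norm of each block diagonal of $\mathcal R$ is the largest norm of
its blocks. Summing over the diagonals gives
$\rho\le r_{\ell-2}+2\varphi(r_{\ell-2})\le r_\ell$.
\end{pf}

\section{Global Solvability of the Coupled Operator Riccati Equations}
\label{sec:global}

The contraction argument of \cite[Theorem~20]{SZMT} starts from zero terminal
weights. Lemma~\ref{lem:block} allows it to be restarted from nonzero weights
with a uniform step length.

\begin{lem}\textit{(Uniform continuation step)}\label{lem:step}
Let $\gamma=1$ and assume \eqref{eq:g}. There is a $\delta>0$, depending only
on the system, with the following property. Suppose that $0<t\le T$ and that a
strongly regular solution on $[t,T]$ satisfies $P_2(t)\le4P_0(t)$. Then it
extends to a strongly regular solution on $[t',T]$, where
$t'=\max\{t-\delta,0\}$, with $\rho([t',t])\le1$. Every other strongly regular
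extension agrees with this one on a left neighborhood of $t$.
\end{lem}
\begin{pf}
For $s\in[t',t]$ and $i=0,1,2$, put $\bar P_i(s)=S(t-s)^*P_i(t)S(t-s)$. On
$[t',t]$, equation \eqref{eq:ric} is equivalent to
\begin{equation}\label{eq:restart}
P_i(s)x=\bar P_i(s)x+\int_s^tS(r-s)^*\mathfrak R_i(r)S(r-s)x\,dr .
\end{equation}
All constants below are independent of $t$ and of the given solution. The mild
equation for $P_0$ gives $\|\bar P_0(s)-P_0(s)\|\le C\delta$. By
\eqref{eq:order}, $0\le-\bar P_1\le\bar P_2\le4\bar P_0$. For small $\delta$,
Lemma~\ref{lem:block} therefore gives $C_2^*\bar P_2C_2\le\frac12I$ and
$\langle\mathbb B(\bar P_1,\bar P_2)\zeta,\zeta\rangle\ge\frac12\|\zeta\|^2$
a.e.

Choose $\varrho>0$, depending only on $\|B_2\|_\infty$ and $\|C_2\|_\infty$,
such that
$\langle\mathbb B(P_1,P_2)\zeta,\zeta\rangle\ge\frac14\|\zeta\|^2$ on the
closed ball $\max_i\|P_i-\bar P_i\|_\infty\le\varrho$ in
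$C_{\mathcal S}[t',t]^2$. On this ball, $\Lambda_U,\Lambda_V\ge\frac14I$, and
the Lax--Milgram lemma gives $\|\mathbb B^{-1}\|\le4$. The inverse is strongly
measurable, since it equals $c\sum_{k\ge0}(I-c\mathbb B)^k$ for a small constant
$c>0$.

Thus \eqref{eq:block} defines $K$ and $L$, and hence $\mathfrak R_1$ and
$\mathfrak R_2$, as uniformly bounded and uniformly Lipschitz functions of
$(P_1,P_2)$. The right-hand side of \eqref{eq:restart} is self-adjoint and
strongly continuous in $s$. It lies within $C\delta$ of $\bar P_i$ and has
Lipschitz constant at most $C\delta$. For small $\delta$ it is a contraction of
the ball, and its fixed point is the required extension. Since $L$ is uniformly
bounded, Lemma~\ref{lem:short}(a) gives $\rho([t',t])\le1$ after a further
reduction of $\delta$.

Any other extension has bounded $\mathfrak R_i$, so it lies in the ball on some
shorter interval ending at $t$. Both extensions are fixed points of the
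contraction on that interval. They therefore agree there, and so do their
feedbacks by \eqref{eq:block}.
\end{pf}

\begin{thm}\textit{(Global existence and uniqueness)}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\gamma>0$. Suppose that an integer
$\ell\ge2$ satisfies (H1) or (H2), and that
\begin{equation}\label{eq:main}
\gamma>\vartheta(\ell)\,\gamma_\infty,\qquad
\vartheta(\ell)=\min\Big\{2\ell+6,\ \frac{12\,\ell}{\log\ell}\Big\}.
\end{equation}
Then \eqref{eq:ric}--\eqref{eq:block} have exactly one strongly regular
solution on $[0,T]$, and it satisfies
\[
0\le-P_1\le P_2\le4P_0 .
\]
Its feedbacks $(K,L)$ form a closed-loop Nash equilibrium with
$\|\mathcal L_K\|<\gamma$. Up to equality a.e., this is the only attenuating
equilibrium.
\end{thm}
\begin{pf}
Normalize $\gamma=1$, and put $g=1/\vartheta(\ell)\le\frac1{10}$. By
\eqref{eq:main}, some $K_\circ$ satisfies \eqref{eq:g}. Define
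\[
\bar\rho=\begin{cases}\ell+2&\text{if }\vartheta(\ell)=2\ell+6,\\
g^{-1/2}-1&\text{otherwise}.\end{cases}
\]
In the second case, $g=\log\ell/(12\ell)\le1/(12\ee)<\frac1{16}$. In both
cases, $\bar\rho\ge2$ and $g(1+\bar\rho)\le\frac12$.

\smallskip\noindent\textbf{Step 1: a self-improving bound.}
We show that every strongly regular solution on an interval $[t_0,T]$ satisfies
\begin{equation}\label{eq:boot}
\rho\le\bar\rho\quad\Longrightarrow\quad
P_2\le4P_0\ \text{ and }\ \rho\le\bar\rho-1 .
\end{equation}
The bound on $P_2$ is Lemma~\ref{lem:cost}. In the first case,
Proposition~\ref{prop:dyadic} gives $\rho\le\ell+1=\bar\rho-1$. In the second
case, $g(1+\rho)^2\le1$, and the same proposition gives
\[
4+\rho\le5\,\ell^{1/9}\le g^{-1/2}=\bar\rho+1 .
\]
The middle inequality is equivalent to $25\log\ell\le12\,\ell^{7/9}$. It holds
because $\log\ell\le\frac9{7\ee}\ell^{7/9}$ and $\frac{225}{7\ee}<12$.

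\smallskip\noindent\textbf{Step 2: continuation.}
Start at $t=T$ with $P_1=P_2=0$ and $\rho=0$. Suppose that a solution has been
constructed on $[t,T]$, with $P_2\le4P_0$ and $\rho([t,T])\le\bar\rho-1$. If
$t>0$, extend it to $[t',T]$ by Lemma~\ref{lem:step}. By \eqref{eq:merge} and
$h\le1$,
\[
\rho([t',T])\le\max\{1,\bar\rho-1\}+1=\bar\rho .
\]
Then \eqref{eq:boot} restores both induction hypotheses on $[t',T]$. The step
length $\delta$ is fixed, so the construction reaches time $0$ after finitely
many steps. The remaining order relations are \eqref{eq:order}.

\smallskip\noindent\textbf{Step 3: uniqueness.}
Take a second strongly regular solution on $[0,T]$. By strong continuity, there
is a least $t$ such that the two Riccati pairs agree on $[t,T]$. Their
feedbacks agree a.e.\ there, since $\mathbb B$ is invertible by
Lemma~\ref{lem:block}. If $t>0$, the last assertion of Lemma~\ref{lem:step}
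contradicts the minimality of $t$. Hence $t=0$. The statements about equilibria
follow from Theorem~\ref{thm:ver} and Proposition~\ref{prop:nec}.
\end{pf}

\begin{rem}
On a terminal interval of length $\delta$, the state estimate gives
$\gamma_\infty\le\|\mathcal L_0\|\le C\sqrt\delta$, and (H1) holds with
$\ell=2$ for small $\delta$. Thus Theorem~\ref{thm:main} recovers the local
existence result of \cite{SZMT} for every $\gamma>0$, with uniqueness no longer
restricted to a ball. For long horizons, if $M^*M\ge cI$ with $c>0$, then the
operator inequality in (H2) holds with $\mu=c/\beta_\gamma$. If also
$\beta_1$ and $\gamma_\infty$ stay bounded as $T\to\infty$, then a single level
$\gamma$ works for all horizons.
\end{rem}

\section{A Family of Systems Showing That the Order Is Optimal}
\label{sec:sharp}

We first reduce the construction to inequalities between matrices. We then
solve the corresponding inequalities for functions on the circle, and finally
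transfer the solution to matrices. In this section $\gamma=1$. Complex spaces
are regarded as real Hilbert spaces when they are used in \eqref{eq:sys}, and
$|\cdot|$ is the Euclidean norm.

\subsection{A Game with Alternating Moves}

\begin{lem}\textit{(Reduction to matrix inequalities)}\label{lem:game}
Let $\mathbf F,\mathbf R,\mathbf G\in\mathbb C^{n\times n}$ be lower triangular,
strictly lower triangular, and Hermitian, respectively. Put
$\mathbf D=(I-\mathbf G)\mathbf F$, and let $\boldsymbol\Gamma$ be the lower
triangular part of $\mathbf D$, including the diagonal. Suppose that, for some
$0<\alpha\le\frac12$ and $g>0$,
\begin{gather}
\mathbf D\mathbf D^*\le I,\qquad
\mathbf D\mathbf D^*+2\alpha^2I\le\mathbf G\le2I,\label{eq:ma}\\
\mathbf R^*\mathbf R+\mathbf D\mathbf R+\mathbf R^*\mathbf D^*+\mathbf G
\le g^2(I+\boldsymbol\Gamma\mathbf R)^*(I+\boldsymbol\Gamma\mathbf R),
\label{eq:mb}
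\end{gather}
and that $I-\mathbf G$ is not positive definite. Then there is a system
\eqref{eq:sys} with $H=\mathbb C^{2n}$, $U=V=\mathbb C$,
$A=A_1=A_2=B_2=C_2=0$, and piecewise constant $B_1,C_1,M$, such that
\[
T=2n+1,\qquad\beta_1\le\max\{8n,1/\alpha\},\qquad\gamma_\infty\le g,
\]
and no attenuating equilibrium exists at level $1$.
\end{lem}
\begin{pf}
For $p,q\in\mathbb C^n$, write $y=q-\boldsymbol\Gamma p$ and
\[
\mathcal Q(p,q)=|p|^2+2\re\langle\mathbf Dp,y\rangle+\langle\mathbf Gy,y\rangle .
\]
By \eqref{eq:ma},
$\mathcal Q\ge|p+\mathbf D^*y|^2+2\alpha^2|y|^2\ge\alpha^2|p|^2$. Comparing
Frobenius norms gives $\|\boldsymbol\Gamma\|\le\sqrt n$. Hence
$\mathcal Q\le2|p|^2+3|y|^2\le8n(|p|^2+|q|^2)$.

The state is $(p,q)$, and $N=I$. For $j=1,\dots,n$, let
\[
\dot p_j=u/\alpha\ \text{ on }[2j-2,2j-1),\qquad
\dot q_j=v\ \text{ on }[2j-1,2j).
\]
Each coordinate is constant outside its own interval. Let $M=0$ before time
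$2n$, and let $|M(p,q)|^2=\mathcal Q(p,q)-\alpha^2|p|^2$ on $[2n,2n+1]$. The
control $u=0$ shows that $\|P_0\|_\infty\le8n$, which gives the bound on
$\beta_1$.

\smallskip\noindent\textbf{Step 1: a feedback with small gain.}
Use $u=\alpha(\mathbf Ry)_j$ on $[2j-2,2j-1)$, and $u=0$ at all other times.
The number $(\mathbf Ry)_j$ depends only on coordinates of index below $j$, so
it is constant on that interval. Starting from zero, the final state satisfies
$p=\mathbf Ry$ and $q=(I+\boldsymbol\Gamma\mathbf R)y$, and
$\|u\|^2=\alpha^2|p|^2$ along each path. By \eqref{eq:mb}, the output energy of
each path is $\mathcal Q(p,q)\le g^2|q|^2\le g^2\int_0^T|v|^2ds$. Thus
$\gamma_\infty\le g$.

\smallskip\noindent\textbf{Step 2: backward induction.}
Suppose that $(K,L)$ is an attenuating equilibrium. By
Proposition~\ref{prop:nec}, $K=-B_1^*P_2$, so $K=0$ a.e.\ outside the intervals
$[2j-2,2j-1)$. Call a deterministic state at an integer time \emph{clean} if
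all coordinates that have not yet been moved are zero. We prove the following
statement for $j=n,n-1,\dots,0$.
\begin{quote}
$(\mathrm S_j)$\quad From every clean state at time $2j$, and for every
deterministic $v$, the control $KX$ vanishes a.e.\ on $[2j,T]$.
\end{quote}
Statement $(\mathrm S_n)$ holds because $K=0$ on $[2n,T]$. Assume
$(\mathrm S_j)$ with $j\ge1$.

Start from a clean state at time $2j-1$. For every deterministic disturbance we
have $u=0$, so $p$ stays fixed and $p_k=0$ for $k>j$. The least disturbance
energy that produces given values $q_j,\dots,q_n$ is $\sum_{k\ge j}|q_k|^2$.
The equilibrium therefore minimizes, over $y_j,\dots,y_n$,
\[
|q|^2-\mathcal Q=\langle(I-\mathbf G)y,y\rangle
+2\re\langle(\boldsymbol\Gamma-\mathbf D)p,y\rangle
+|\boldsymbol\Gamma p|^2-|p|^2 .
\]
Since $\boldsymbol\Gamma-\mathbf D$ is strictly upper triangular,
$((\boldsymbol\Gamma-\mathbf D)p)_k=0$ for $k\ge j$. Hence the final state
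satisfies
\begin{equation}\label{eq:foc}
((I-\mathbf G)y)_k=0,\qquad k\ge j .
\end{equation}
From the zero state we have $p=0$ and $y=q$. Thus $\|\mathcal L_K\|<1$ implies
that the principal submatrix of $I-\mathbf G$ with indices $j,\dots,n$ is
positive definite. By \eqref{eq:foc}, $y$ is then determined by
$y_1,\dots,y_{j-1}$. These numbers do not involve $p_j$, so $y$ does not depend
on $p_j$. Moreover, $\mathbf F^*$ is upper triangular, and \eqref{eq:foc} gives
\[
(\mathbf D^*y)_j=(\mathbf F^*(I-\mathbf G)y)_j=0 .
\]

Now start from a clean state at time $2j-2$. Let the controller use any
deterministic $u$ on $[2j-2,2j-1)$ and the feedback $K$ afterwards, against
$L$. By the preceding paragraph, its cost is
\[
\int_{2j-2}^{2j-1}|u|^2ds+(1-\alpha^2)|p_j|^2+\text{a constant independent of }u.
\]
The unique minimizer is $u=0$. The equilibrium control belongs to this family
and is optimal, so it vanishes on $[2j-2,2j-1)$. The disturbance does not act
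on that interval, and $(\mathrm S_{j-1})$ follows.

The step $j=1$ shows that $I-\mathbf G$ is positive definite, contrary to the
hypothesis.
\end{pf}

\subsection{Construction of the Symbols}

Let $\Pi$ be the projection of functions of $\zeta=\ee^{i\theta}$ onto the
nonnegative Fourier modes. It plays the role of the lower triangular part. We
need a standard type of weighted estimate for conjugate functions, with its
dependence on the exponent.

\begin{lem}\textit{(Weighted bound for $\Pi$)}\label{lem:riesz}
Let $0\le r<1$, $\omega=1-r\ee^{i\theta}$, and $0<\delta\le\frac12$. If a
smooth function $a$ satisfies
$|a|+|\omega\,\partial_\theta a|\le|\omega|^{-\delta}$, then
$|\Pi a|\le C\delta^{-1}|\omega|^{-\delta}$ with an absolute constant $C$.
\end{lem}
\begin{pf}
The function $|\omega|$ is $1$-Lipschitz, and $|\theta|/\pi\le|\omega|\le2$ for
$|\theta|\le\pi$. Hence the integral of $|a|$ over any arc of length $l$ is at
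most $Cl^{1-\delta}$. In particular, the mean of $a$ is bounded by $C$. It
remains to estimate the conjugate function
\[
\frac1{2\pi}\int_0^\pi[a(\theta-t)-a(\theta+t)]\cot(t/2)\,dt .
\]
Put $l=|\omega(\theta)|/2$. On $(0,l)$, the derivative bound gives a
contribution of at most $Cl^{-\delta}$. On $(2^kl,2^{k+1}l)$ with $k\ge0$, the
arc bound gives at most $C(2^kl)^{-\delta}$. The sum is at most
$C\delta^{-1}l^{-\delta}$.
\end{pf}

In the next lemma, $F$ stays bounded and runs many times around a loop. Each
turn adds about the same amount to $\Gamma$. The resulting growth of
$|1+\Gamma R|$ makes room for $G$ to exceed $1$.

\begin{lem}\textit{(Symbols)}\label{lem:sym}
There are absolute constants $\sigma\in(0,\frac14]$ and $c_1$ with the
following property. For $0<\varepsilon\le\sigma^2$, put
$m=(\sigma/\varepsilon)^{1/\varepsilon}$ and $r_*=1-1/m$. There are smooth
functions $F,R,G$ of $(r,\theta)$, $0\le r\le r_*$, with $G$ real, such that
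$D=(1-G)F$ and $\Gamma=\Pi D$ satisfy the following.
\begin{enumerate}
\item[(i)] $F$ and $R$ have only positive Fourier modes. At $r=0$, the
functions $F,R,G$ are constant in $\theta$.
\item[(ii)] The derivatives of $F,R,G$ of order $k$ are bounded by
$m^{C(k)}$, where $C(k)$ depends only on $k$.
\item[(iii)] $|D|\le\frac12$ and $|D|^2+\varepsilon^2\le G\le\frac74$
everywhere, and $G\ge\frac54$ at $(r,\theta)=(r_*,0)$.
\item[(iv)] $|R|^2+2\re(DR)+G+\varepsilon^2
\le(c_1\varepsilon)^2|1+\Gamma R|^2$.
\end{enumerate}
\end{lem}
\begin{pf}
We choose a small constant $\tau$ first, then $\sigma$, and then $c_1$.

\smallskip\noindent\textbf{Step 1: the loop.}
Let $\Sigma=\{w:\re w>\frac12,\ |\im w|<1\}$, and define
\[
f(w)=(1-\ee^{1-w})(3+\ee^{iw}),\qquad f^\#(w)=\overline{f(\bar w)},\qquad
\psi(x)=\frac2{1+\sqrt{1+4x}} .
\]
Then $\psi=1-x\psi^2$, and $\psi(x)=1-x+O(x^2)$. The function $f$ is bounded on
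a half-strip that contains the $\frac12$-neighborhood of $\Sigma$. For small
$\tau>0$, the function
\[
\Delta(w,w')=\tau f(w)\,\psi\big(\tau^2f(w)f^\#(w')\big)
\]
is therefore holomorphic on $\Sigma^2$, satisfies $|\Delta|\le\frac12$, and has
bounded derivatives of every order. Put
\[
d(w)=\Delta(w,w),\qquad\lambda(w)=\int_1^w\partial_1\Delta(x,x)\,dx,\qquad
\nu(w)=\int_1^w\partial_2\Delta(x,x)\,dx .
\]
Since $f(1)=0$, we have $\lambda+\nu=d$. Thus
$E(w,w')=\Delta(w,w')-\lambda(w)-\nu(w')$ and its gradient vanish on the
diagonal. As $\Sigma$ is convex,
\begin{equation}\label{eq:E}
|E(w,w')|\le C|w-w'|^2,\qquad|\nabla E(w,w')|\le C|w-w'| .
\end{equation}

Let $x>\frac12$ be real. With implied constants independent of $\tau$ and $x$,
\[
\partial_1\Delta(x,x)=\tau f'-2\tau^3|f|^2f'+O(\tau^5),\qquad
|f|^2f'=i(3+10\ee^{ix}+3\ee^{2ix})+O(\ee^{-x}).
\]
Hence
\[
\lambda(x)=-6i\tau^3x+O(\tau+\tau^5x),\qquad
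\overline{d(x)}=\tau(3+\ee^{-ix})+O(\tau\ee^{-x}+\tau^3).
\]
Writing $s=6\tau^4x$, we obtain
\[
1-\lambda(x)\overline{d(x)}=1+is(3+\ee^{-ix})+O\big(\tau^2(1+s)\big).
\]
Also $|1+3is|-s\ge(1+3s)/\sqrt2-s\ge0.7(1+s)$. We can therefore fix $\tau$ so
small that
\begin{equation}\label{eq:growth}
|1-\lambda(x)\overline{d(x)}|\ge\tfrac12(1+s)\ge3\tau^4x,\qquad x>\tfrac12 .
\end{equation}

\smallskip\noindent\textbf{Step 2: definition of the symbols.}
For $|\zeta|\le1$, put $\omega=1-r\zeta$ and $\phi=\omega^{-\varepsilon}$, using
the principal branch. We have $1/m\le|\omega|\le2$, $|\arg\omega|<\pi/2$, and
$\varepsilon\le\frac1{16}$. It follows that
\begin{equation}\label{eq:phi}
\re\phi\ge\tfrac34,\qquad|\im\phi|\le2\varepsilon|\phi|\le2\sigma,\qquad
(m|\omega|)^{-1/2}=\Big(\frac{\varepsilon|\phi|}\sigma\Big)^{1/(2\varepsilon)}
\le\Big(\frac{\varepsilon|\phi|}\sigma\Big)^2\le1 .
\end{equation}
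In particular, $\phi\in\Sigma$ and $|\phi|\le2\re\phi$. On the circle,
$|\omega\,\partial_\theta\phi|\le\varepsilon|\phi|$. There we define
\begin{gather*}
F=\tau f(\phi),\qquad R=-\overline{d(\bar\phi)},\qquad
D_0=\Delta(\phi,\bar\phi)=F\psi(|F|^2),\\
b=\varepsilon^2+\tfrac54(m|\omega|)^{-1/2},\qquad G=|D_0|^2+b .
\end{gather*}
The functions $F$ and $R$ extend holomorphically to the disc and vanish at
$\zeta=0$. This proves (i). Property (ii) follows from the chain rule,
$|\omega|\ge1/m$, and $m\ge2$.

The identity for $\psi$ gives $D_0=(1-|D_0|^2)F$, so $D=D_0-bF$. Since
$|D_0|^2\le\frac14$ and $|D_0|^2\le G\le\frac74$, we have
$|1-G|\le1-|D_0|^2$. Thus $|D|\le|D_0|$ and $G-|D|^2\ge b$. At $(r_*,0)$ we
have $m|\omega|=1$. This proves (iii).

\smallskip\noindent\textbf{Step 3: the lower bound for $|1+\Gamma R|$.}
In this step, $C$ is independent of $\sigma$, $\varepsilon$, and $r$. The
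function $\lambda(\phi)$ has only nonnegative modes. The function
$\nu(\bar\phi)$ has only negative modes, because $\nu(1)=0$. Therefore
\[
\Gamma-\lambda(\phi)=\Pi a_1-\Pi a_2,\qquad
a_1=E(\phi,\bar\phi)-\varepsilon^2F,\quad a_2=\tfrac54(m|\omega|)^{-1/2}F .
\]
By \eqref{eq:E} and \eqref{eq:phi},
\[
|a_1|+|\omega\,\partial_\theta a_1|\le C\varepsilon^2|\phi|^2
\le C\sigma\varepsilon|\omega|^{-\varepsilon},\qquad
|a_2|+|\omega\,\partial_\theta a_2|\le C(m|\omega|)^{-1/2}.
\]
Apply Lemma~\ref{lem:riesz} with $\delta=\varepsilon$ to $a_1$, and with
$\delta=\frac12$ to $a_2$. Since $\varepsilon\le\sigma^2$, this gives
\[
|\Gamma-\lambda(\phi)|\le C\sigma|\phi|+C\varepsilon|\phi|/\sigma
\le C\sigma|\phi| .
\]
Let $x=\re\phi$. By \eqref{eq:phi}, both $|\lambda(\phi)-\lambda(x)|$ and
$|R+\overline{d(x)}|$ are at most $C\sigma$. Also $|\lambda(x)|\le Cx$ and
$|R|\le\frac12$. Hence $1+\Gamma R$ differs from
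$1-\lambda(x)\overline{d(x)}$ by at most $C\sigma x$. By \eqref{eq:growth}, we
can fix $\sigma$ so small that
\begin{equation}\label{eq:lower}
|1+\Gamma R|\ge2\tau^4x\ge\tau^4|\phi| .
\end{equation}

\smallskip\noindent\textbf{Step 4: the gain inequality.}
Constants may now depend on the fixed $\sigma$. By \eqref{eq:phi},
$b\le C\varepsilon^2|\phi|^2$. Moreover,
\[
|R+\bar D|\le|\Delta(\phi,\bar\phi)-\Delta(\bar\phi,\bar\phi)|+b|F|
\le C\varepsilon|\phi|,\qquad G-|D|^2\le Cb .
\]
Consequently,
\[
|R|^2+2\re(DR)+G+\varepsilon^2=|R+\bar D|^2+G-|D|^2+\varepsilon^2
\le C\varepsilon^2|\phi|^2 .
\]
Together with \eqref{eq:lower}, this proves (iv) for a large absolute $c_1$.
\end{pf}

\subsection{Passage to Matrices}

We use Toeplitz matrices with slowly varying symbols, which go back to Kac,
Murdock, and Szeg\H o \cite{KMS}. Call a smooth function
$a(x,\theta)=\sum_ka_k(x)\ee^{ik\theta}$, $0\le x\le1$, a \emph{tapered symbol}
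if it is constant in $\theta$ at $x=0$ and at $x=1$. Let $\Op(a)$ be the
$n\times n$ matrix with entries $\Op(a)_{jk}=a_{j-k}(j/n)$. Its lower
triangular part is exactly $\Op(\Pi a)$.

\begin{lem}\textit{(Symbol calculus)}\label{lem:op}
For tapered symbols $a,b$ and an absolute constant $C$,
\begin{gather*}
\|\Op(a)\|\le C\|a\|_{C^4},\qquad
\|\Op(a)^*-\Op(\bar a)\|\le Cn^{-1}\|a\|_{C^4},\\
\|\Op(a)\Op(b)-\Op(ab)\|\le Cn^{-1}\|a\|_{C^4}\|b\|_{C^4}.
\end{gather*}
\end{lem}
\begin{pf}
Integration by parts gives $\sum_k(1+|k|)\|a_k\|_{C^1}\le C\|a\|_{C^4}$. It is
therefore enough to treat single modes $a_k\ee^{ik\theta}$ and
$b_l\ee^{il\theta}$ and to sum the estimates. Each matrix in question then has
at most one nonzero diagonal, so its norm is the largest modulus of an entry.
This gives the first bound. For the adjoint, the argument of $a_k$ is shifted
by $|k|/n$, and the error is at most $|k|\,\|a_k\|_{C^1}/n$.

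For the product, consider the entry in row $j$ and column $j-k-l$. In
$\Op(ab)$ it is $a_k(j/n)b_l(j/n)$. In $\Op(a)\Op(b)$ it is
$a_k(j/n)b_l((j-k)/n)$ if $1\le j-k\le n$, and zero otherwise. In the latter
case, $k\ne0$ and $j/n$ lies within $|k|/n$ of an endpoint, where $a_k$
vanishes. In both cases the error is at most
$|k|\,\|a_k\|_{C^1}\|b_l\|_{C^1}/n$.
\end{pf}

\begin{thm}\textit{(Optimality of the order)}\label{thm:sharp}
There are absolute constants $c>0$ and $\ell_0$ with the following property.
For every integer $\ell\ge\ell_0$, there is a system satisfying
Assumption~\ref{ass}, with $\dim H<\infty$, $U=V=\mathbb R^2$,
$A=A_1=A_2=B_2=C_2=0$, and piecewise constant $B_1,C_1,M$, such that at the
level $\gamma=1$
\[
\kappa_\gamma(T)\le2^{13}\beta_\gamma^{10}T\le2^\ell,\qquad
\gamma\ge c\,\frac\ell{\log\ell}\,\gamma_\infty ,
\]
but there is no attenuating equilibrium. In particular,
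\eqref{eq:ric}--\eqref{eq:block} have no strongly regular solution on $[0,T]$.
\end{thm}
\begin{pf}
Take $\varepsilon\le\sigma^2$, and note that $m\ge1/\varepsilon$. Fix a smooth
$\chi:[0,1]\to[0,1]$ that vanishes at both endpoints and equals $1$ on
$[\frac13,\frac23]$. Substitute $r=r_*\chi(x)$ in Lemma~\ref{lem:sym}. Then
$F,R,G,D,\Gamma$ are tapered symbols with $C^4$ norms at most $m^C$. For
$\Gamma$, this uses $\|\Pi D\|_{C^4}\le C\|D\|_{C^6}$.

Let $\mathbf F=\Op(F)$ and $\mathbf R=\Op(R)$. Both are strictly lower
triangular by (i). Let $\mathbf G$ be the Hermitian part of $\Op(G)$, and define
$\mathbf D$ and $\boldsymbol\Gamma$ as in Lemma~\ref{lem:game}. By
Lemma~\ref{lem:op}, $\mathbf D=\Op(D)+O(m^C/n)$. Triangular truncation
increases the norm by a factor of at most $\sqrt n$, so
$\boldsymbol\Gamma=\Op(\Gamma)+O(m^C/\sqrt n)$.

Put $\alpha=\varepsilon/2$ and $g=c_1\varepsilon$. The four inequalities in
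\eqref{eq:ma}--\eqref{eq:mb} correspond to the symbols
\[
1-|D|^2,\qquad G-|D|^2-2\alpha^2,\qquad2-G,\qquad
g^2|1+\Gamma R|^2-|R|^2-2\re(DR)-G .
\]
By (iii) and (iv), each is at least $\varepsilon^2/2$. Each can therefore be
written as $\varepsilon^2/4+a^2$, where $a$ is a real tapered symbol with
$\|a\|_{C^4}\le m^C$. By Lemma~\ref{lem:op}, the difference of the two sides of
the corresponding matrix inequality equals
\[
\tfrac14\varepsilon^2I+\Op(a)^*\Op(a)+O(m^C/\sqrt n).
\]
Hence \eqref{eq:ma}--\eqref{eq:mb} hold for $n=\lceil m^{c_2}\rceil$, provided
that the absolute constant $c_2$ is large enough.

Let $y$ be the normalized indicator vector of the $n'$ indices in
$[n/3,2n/3]$. With $G_k$ the Fourier coefficients of $G$ at $r=r_*$,
\[
\langle\mathbf Gy,y\rangle=\sum_{|k|<n'}\Big(1-\frac{|k|}{n'}\Big)G_k
=\sum_kG_k+O(m^C/n)\ge\tfrac54-O(m^C/n).
\]
This exceeds $1$ when $c_2$ is large enough. Thus $I-\mathbf G$ is not positive
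definite.

Lemma~\ref{lem:game} now gives a system with no attenuating equilibrium and
with $\gamma_\infty\le c_1\varepsilon$. Since
$\log m\le\varepsilon^{-1}\log(1/\varepsilon)$, there is an absolute
$c_3\ge1$ such that
\[
\log_2\big(2^{13}\beta_1^{10}T\big)\le c_3\,\varepsilon^{-1}\log(1/\varepsilon).
\]
Choose $\varepsilon=c_3(\log\ell)/\ell$. For large $\ell$, we have
$\varepsilon\le\sigma^2$, and the right-hand side is at most $\ell$. The
theorem follows with $c=1/(c_1c_3)$. Its last assertion follows from
Theorem~\ref{thm:ver}.
\end{pf}

\subsection{Scope of the Examples}

Theorem~\ref{thm:sharp} is a worst-case statement about the systems that
satisfy (H1). The examples are time-varying, and their dimension grows with
$\ell$. They do not determine the best constant in \eqref{eq:main}, and no
optimality is claimed under (H2). A particular system may be solvable at much
lower levels than \eqref{eq:main} requires. Since $\vartheta\ge10$,
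Theorem~\ref{thm:main} does not replace model-specific arguments near
$\gamma_\infty$, such as the invariant-rectangle method used for the heat
equation in \cite{SZMT}.

\section{Concluding Remarks}\label{sec:end}

For stochastic evolution equations with bounded deterministic coefficients and
scalar $(x,u,v)$-dependent noise, global solvability of the coupled Riccati
equations follows from a comparison between $\gamma$ and the optimal $H_\infty$
level. Over all systems with size parameter at most $\kappa$, the smallest
ratio $\gamma/\gamma_\infty$ that guarantees an attenuating Nash equilibrium has
order $\log\kappa/\log\log\kappa$ as $\kappa\to\infty$. Above the threshold
\eqref{eq:main}, the attenuating equilibrium is unique among bounded linear
feedbacks, and its cost is within a factor of four of the nominal LQ optimum.
Unbounded input operators and the convergence of Galerkin feedbacks for
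noncommuting coefficients are not treated here.

\end{document}
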